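# Distributed Log-Determinant Cover: Meeting the Quota Exactly in log log k Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of communication does it take to find a small subset of a massive dataset that carries a prescribed amount of information? For the utility $\ln\det(I+K_{S,S})$ of active set selection, known distributed cover guarantees either relax the quota or degrade with numerical precision. We show that the quota can be met exactly, with a constant factor more elements than the optimum $k$, in $O(\log\log k)$ rounds. We prove a matching unconditional lower bound: with $n$ data points and $n^{0.99}$ bits of communication, $\Omega(\log\log k)$ rounds are necessary even for a polylogarithmic factor. The algorithm extends to data points of rank $r$, a class that also contains coverage and exemplar-based clustering. There it attains the optimal factor $O(\log 2r)$ in $O(\log r+\log\log k)$ rounds. For comparison, the centralized greedy algorithm has worst-case factor $\Theta(\log^* k)$ for active set selection.

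## 1 Introduction

Mirzasoleiman, Karbasi, Badanidiyuru and Krause [1] cast data summarization as submodular cover: find a smallest set whose utility reaches a quota $Q$. On $m$ machines, their algorithm DISCOVER has approximation factor $O(\sqrt{\min(m,k)}\log Q)$, and its round bound is at least as large. The analysis requires an integer-valued utility. One of their main applications, active set selection, is not integer-valued. For it they suggest discretizing or settling for $(1-\epsilon)Q$, and both bounds then grow with the precision.

In this paper we determine the actual cost of this problem. Neither the factor nor the number of rounds needs to depend on $Q$, on the precision, or on $m$. A constant number of rounds, however, is not enough.

- **Algorithm (Theorem 4.1).** For every integer $\beta\ge2$, active set selection has an $O(\beta)$-approximation in $O(\log(2+\log_\beta k))$ rounds. Rank $r$ multiplies the factor by $1+\log_\beta r$ and adds $O(\log_\beta r)$ rounds.
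- **Lower bound (Theorem 5.1).** In $L$ rounds, no protocol with $n^{1-\epsilon}$ bits beats the factor $k^{1/(2^L-1)}$ by more than logarithmic terms. Messages and local computation are unrestricted.

Together they show that constant-factor active set selection has round complexity $\Theta(\log\log k)$.

## 2 Background and Related Work

Wolsey [2] proved the logarithmic guarantee of greedy for integer-valued submodular cover. His bounds for real values depend on ratios of function values, which can be arbitrarily large. Later distributed and parallel algorithms [3, 5, 6] match the greedy guarantee up to constants. Their factors and round bounds remain at least logarithmic in the range of values. For streaming set cover, Chakrabarti and Wirth [7] and Assadi and Sundaresan [8] show that nearly logarithmically many passes are necessary in small space.

Determinants have mostly been studied under a cardinality constraint, where the guarantees are additive in $\ln\det$. Greedy loses $O(k\log k)$ [9], with a refined analysis in [10]. Convex programming loses $O(k)$ [11], and local search is analyzed in [12]. Composable core-sets lose $\Theta(k\log k)$ [13]. An additive guarantee does not by itself bound the number of elements needed to reach a quota. The closest exact-quota result is Young's centralized logarithmic size approximation for non-metric $k$-median [14], which corresponds to diagonal matrices below. We know of no earlier constant factor for log-determinant cover, even on one machine.

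We borrow sample-and-prune from [4], threshold sweeps from [4, 7], and the combination of two Lagrangian solutions from [15]. Our lower bound follows [8] in hiding a shrinking part of the universe, here a subspace, behind a pointer-chasing structure [18]. Our analysis of greedy iterates the grouping argument and the Hadamard example of [10].

## 3 The Distributed Log-Determinant Cover Problem

Each of the $n$ elements $e\in V$ owns at most $r$ vectors, called its *atoms*. Let $P_e$ be the sum of $uu^\top$ over the atoms $u$ of $e$, and put
$$P_S=\sum_{e\in S}P_e,\qquad M_S=I+P_S,\qquad f(S)=\ln\det M_S .$$
Given $0<Q\le f(V)$, we seek a smallest $S$ with $f(S)\ge Q$. Let $O$ be an optimal solution and $k=|O|$. Write $f(T|S)=f(S\cup T)-f(S)$.

For $M\succ0$ and $X\succeq0$, let
$$\phi_M(X)=\ln\det(M+X)-\ln\det M=\ln\det(I+X^{1/2}M^{-1}X^{1/2}).$$
This quantity increases with $X$ and decreases with $M$, so $f$ is monotone submodular. Passing to eigenvalues gives, for $0\le\theta\le1$,
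$$\phi_M(\theta X)\ge\theta\phi_M(X),\qquad \ln(1+\operatorname{tr}M^{-1}X)\le\phi_M(X)\le\operatorname{tr}M^{-1}X. \tag{1}$$
In particular, $\operatorname{tr}M^{-1}X\le2\phi_M(X)$ whenever $\phi_M(X)\le1$. By submodularity,
$$f(A\cup O)\le f(A)+k\max_e f(e|A). \tag{2}$$

**Distributed computation.** The data is partitioned arbitrarily among the machines. In a round, every machine sends a message to a coordinator, which then broadcasts a reply. The coordinator outputs the identifiers of the chosen elements. Our algorithm uses only inner products of atoms, and we count real arithmetic at unit cost.

### 3.1 Example Applications

**Active set selection.** For $r=1$, we have $f(S)=\ln\det(I+K_{S,S})$, where $K$ is the Gram matrix. Every kernel and noise level arises this way.

**Coverage and exemplar-based clustering.** Let $g(S)=\sum_{j=1}^d\max_{e\in S}w_{ej}$ with integers $w_{ej}\ge0$, and put $\omega=(n+1)^{2d}$. Let $P_e$ be diagonal, with $j$-th entry $\omega^{w_{ej}}$ if $w_{ej}>0$ and zero otherwise. Then
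$$g(S)\le f(S)/\ln\omega\le g(S)+\tfrac12 .$$
So covering problems for $g$ with integer quotas are instances of ours. This includes set cover with sets of size at most $r$, which is NP-hard to approximate within $\ln r-O(\ln\ln r)$ [16].

## 4 The DETCOVER Algorithm

Fix $\delta\in(0,1)$. Constants may depend on $\delta$, and $\tilde O$ hides powers of $\log(nr(2+Q))$.

**Theorem 4.1.** *For every integer $\beta\ge2$, with probability at least $1-1/n$, DETCOVER returns a set $A$ with*
$$f(A)\ge Q,\qquad |A|=O\big(\beta(1+\log_\beta r)\big)\,k,$$
*in $O(\log_\beta r+\log(2+\log_\beta k))$ rounds. Local computation is polynomial. In each round the coordinator receives and broadcasts $\tilde O(\beta rk(nr)^\delta)$ elements, besides $\tilde O(1)$ counters per machine.*

For $\beta=2$ the factor is $O(\log 2r)$, which is optimal up to a constant unless P = NP.

The first two stages bring the utility to within $2k$ of the quota, and the third closes the gap. We assume for now that $k$ is known. All proofs are in the Appendix.

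### 4.1 Sweeps in a Constant Number of Rounds

A *filter* assigns a set of *survivors* to every list of at most $\ell$ elements. Given the list, a machine must be able to test which of its elements survive.

Initially all elements are active. In a *pruning step*, the coordinator receives a random sample of the active elements. It then broadcasts a list that has no survivor in the sample, and all non-survivors become inactive.

**Lemma 4.2 (after [4]).** *With samples of size $\tilde O(\ell(nr)^\delta)$, with high probability nothing is active after $p=\lfloor1/\delta\rfloor+1$ steps of two rounds each. The same holds for atoms in place of elements.*

A *sweep at threshold $t$* repeatedly adds any element of marginal gain at least $t$ to the current set. It ends when no such element is left or a stopping rule applies. A sweep with at most $\ell$ additions takes $O(1)$ rounds by Lemma 4.2. Its list consists of the additions so far, and the survivors are the elements whose gain is still at least $t$.

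### 4.2 Stage 1: A Small Set of Atoms

For a set $S$ of atoms, let $F(S)=\ln\det(I+\sum_{u\in S}uu^\top)$ and $\mu(S)=\min_{s\in S}F(s|S\setminus s)$. Put $\kappa=rk$.

We use the following filter. If $|S|=2\kappa$, the survivors are the atoms with $F(u|S)>\mu(S)+1$. If $|S|<2\kappa$, all atoms outside $S$ survive. Atoms travel with their owners. Let $U$ be the union of the $p$ lists, and put $\nu=2pr$.

**Lemma 4.3.** *A list with no survivor in the sample can be found in polynomial time. Moreover, $|U|\le\nu k$ and $F(U)\ge Q-\nu k$.*

### 4.3 Stage 2: From Atoms to Elements

Taking all owners of $U$ would cost a factor $r$. Instead, we keep $U$ as a faint background while choosing elements. Consider in parallel the *prices* $\tau=1,2,4,\dots$, up to the first with $k\tau\ge Q$. For each price define
$$h_\tau(T)=\ln\det\Big(M_T+\frac{e^{-\tau}}{\nu}\sum_{u\in U:\ \mathrm{owner}(u)\notin T}uu^\top\Big).$$
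We build a set $T_\tau$ by sweeps on $h_\tau$, round the background to a set of elements $B_\tau$, and combine two neighboring prices. The proof of the next lemma gives the details.

**Lemma 4.4.** *With $q=\lceil\log_\beta(2\nu^2)\rceil$ sweeps per price, one can find a set $A$ with $|A|\le(2q\beta+12)k$ and $f(A)\ge Q-2k$.*

### 4.4 Stage 3: Closing the Gap

Under a general submodular utility, adding $O$ can make the chosen elements worthless. Determinants limit this effect.

**Lemma 4.5.** *For $M\succ0$, $X,Y\succeq0$ and $0<\theta\le1$,*
$$\phi_{M+Y}(X)\ \ge\ \theta\,\phi_M(X)-\theta^2\operatorname{tr}M^{-1}Y .$$

Because the loss is quadratic in $\theta$, thresholds can be spaced doubly exponentially. Let $\rho_i=2^i\beta^{2^i-1}$.

**Lemma 4.6.** *Suppose all gains with respect to $A_0$ are below $1$. Let $0<\tau<1$, put $t_i=\min\{1,\tau\rho_i\}$, and let $J$ satisfy $t_J=1$. Starting from $A_0$, sweep at $t_{J-1},\dots,t_0=\tau$. At every moment, the set $S$ added so far satisfies*
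$$f(A_0\cup S\cup O)\ge Q+\tau\big(|S|-(8\beta+1)k\big).$$

**Algorithm 1: DETCOVER**

1. Compute $A$ by Stages 1 and 2.
2. Sweep at threshold 1, and return the current set if it reaches $Q$. Otherwise call the result $A_0$.
3. Let $J$ be the least index with $\rho_J\ge8k$. In parallel for $\tau=\frac12,\frac14,\dots$, down to the first price $\tau_*\le\frac1{4k}$, run the sweeps of Lemma 4.6. Call the added set $S_\tau$, and put $S_1=\emptyset$. A run stops and *overflows* when $|S_\tau|=(8\beta+3)k$.
4. If some run overflows, take the largest such $\tau$ and return $A_0\cup S_\tau\cup S_{2\tau}$.
5. Otherwise let $C=A_0\cup S_{\tau_*}$. Return $C$ together with the $2k$ elements outside $C$ of largest score $\operatorname{tr}M_C^{-1}P_e$, or all of them if fewer remain.

### 4.5 Comparison with the Centralized Greedy Algorithm

The benchmark in [1] is the centralized greedy solution. It is far better than its general analysis suggests, but unlike DETCOVER it has no constant factor.

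**Theorem 4.7.** *For $r=1$, the worst-case factor of greedy over instances with optimum at most $k$ is $\Theta(\log^*k)$.*

## 5 The Number of Rounds Is Optimal

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $L\ge1$ and $\lambda\ge C_\epsilon L^2$ be integers, and put $D=\lambda^{2^L-1}$. There is a family of rank-one instances on $L+1$ machines, with $n=D^{O(1/\epsilon)}$ vectors in $\mathbb R^D$, $O(\log n)$-bit coordinates, and $k\le(L+1)D$. No randomized $L$-round protocol with $n^{1-\epsilon}$ bits of communication achieves, with probability $2/3$ on each of them, the factor*
$$\frac{\lambda}{1500(L+1)^2\ln n}.$$
*The same holds for $L$-pass streaming algorithms with $n^{1-\epsilon}$ bits of memory.*

Take $\lambda=2^{L^2}$ and let $L$ grow. The displayed factor exceeds every fixed power of $\log n$, while $\log_2\log_2((L+1)D)=L+O(\log L)$. For $\epsilon\le1/2$ and small $\delta$, DETCOVER stays within the communication bound on these instances. Each of its rounds can also be carried out in one pass. We obtain the following.

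**Corollary 5.2.** *For active set selection with optimum at most $k$ and communication of $\tilde O(kn^\delta)$ elements, where $\delta$ is a small constant, a sufficiently large constant factor takes $\Theta(\log\log k)$ rounds. Allowing a polylogarithmic factor does not change this. The same holds for streaming passes.*

## 6 Conclusion

Active set selection can meet its quota exactly at a constant factor in size, and $\Theta(\log\log k)$ rounds are necessary and sufficient. The lower bound concerns arbitrary partitions and does not cover protocols that reshuffle the entire dataset. For growing $r$, we have shown optimality of the factor but not of the round bound. We have not optimized the constants.

# Appendix

## Proof of Theorem 4.1

We prove the lemmas first.

**Proof of Lemma 4.2.** One round counts the active elements, say $a$ of them. The next samples each independently with probability $\min\{1,s/a\}$, where $s=c\,\ell(nr)^\delta\ln(nr(2+Q))$.

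Fix a list with more than $a(nr)^{-\delta}$ active survivors. The sample misses all of them with probability at most $e^{-s(nr)^{-\delta}}$. There are at most $(nr+1)^\ell$ lists, so by a union bound each step shrinks the active set by a factor $(nr)^\delta$. A Chernoff bound limits the sample size to $2s$. For large $c$, the failure probability is an arbitrarily small power of $1/(nr(2+Q))$, which covers all uses of the lemma. ∎

**Proof of Lemma 4.3.** If the sample has fewer than $2\kappa$ atoms, take all of it. Otherwise choose $2\kappa$ sampled atoms greedily. Greedy selection of $j$ vectors attains at least $1/j!$ of the largest volume [9]. Since $e^{F(S)}$ is a principal minor of $I$ plus the Gram matrix of the atoms, this set is within $O(\kappa\log2\kappa)$ of the best sampled set of its size.

While the sample contains a survivor $u$, swap it for the atom $s$ that attains $\mu(S)$. By submodularity, $F$ increases by at least $F(u|S)-\mu(S)>1$. Hence there are $O(\kappa\log2\kappa)$ swaps.

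Let $O^*$ be the set of atoms of $O$. We claim that every $S$ of size $2\kappa$ satisfies
$$F(S|O^*)\ge\kappa(\mu(S)-\ln2). \tag{3}$$
Let $Z$ be the matrix whose columns are $S\setminus O^*$. Extend the notation $M_S$ to sets of atoms, and put
$$G=I+Z^\top M_{S\cap O^*}^{-1}Z,\qquad G'=I+Z^\top M_{O^*}^{-1}Z .$$
Then $F(S|O^*)=\ln\det G'$. By Cramer's rule, $(G^{-1})_{ss}=e^{-F(s|S\setminus s)}$, so $\operatorname{tr}G^{-1}\le2\kappa e^{-\mu(S)}$.

The rank of $G-G'$ is at most $|O^*\setminus S|\le|S\setminus O^*|-\kappa$. By Weyl's inequalities, the $\kappa$ largest eigenvalues of $G'$ dominate the $\kappa$ smallest of $G$. The other eigenvalues of $G'$ are at least 1. The AM–GM inequality now gives $\det G'\ge(\kappa/\operatorname{tr}G^{-1})^\kappa$, which proves (3).

Clearly $|U|\le2\kappa p=\nu k$. If no list has size $2\kappa$, then $U$ contains all atoms and $F(U)\ge Q$. Otherwise let $\mu$ be the largest value of $\mu(S)$ among the lists of that size. Every atom outside $U$ was deactivated by one of them, so its gain over $U$ is at most $\mu+1$. Thus
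$$F(U)\ge F(U\cup O^*)-\kappa(\mu+1)\ge Q+\kappa(\mu-\ln2)-\kappa(\mu+1)\ge Q-\nu k.\qquad∎$$

**Proof of Lemma 4.4.** Fix $\tau$ and put $\theta=e^{-\tau}/\nu$. Adding an element to $T$ adds a fixed positive semidefinite matrix inside $h_\tau$, so $h_\tau$ is monotone submodular. Also $h_\tau(O)\ge Q$, and
$$h_\tau(\emptyset)\ge F(U)+|U|\ln\theta\ge Q-\nu k(1+\tau+\ln\nu)\ge Q-2\nu^2k\tau .$$

*Sweeps.* Suppose $Q-h_\tau(T)\le\gamma$. Sweep at $\gamma/(\beta k)$, stopping after $\beta k$ additions. If that limit is reached, then $h_\tau(T)\ge Q$. Otherwise (2), applied to $h_\tau$, leaves a deficit of at most $\gamma/\beta$. So $q$ sweeps give a set $T_\tau$ with $|T_\tau|\le q\beta k$ and $h_\tau(T_\tau)\ge Q-k\tau$.

*Rounding.* Let $u$ range over the atoms of $U$ whose owners are outside $T_\tau$. For $x_u\in[0,1]$ define
$$\Phi(x)=\frac{\det(M_{T_\tau}+\sum_ux_uuu^\top)}{\prod_u(1+x_u(e^\tau-1))}.$$
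At $x\equiv\theta$ we have $\ln\Phi\ge h_\tau(T_\tau)-|U|\theta e^\tau\ge Q-2k\tau$. In each coordinate, $\Phi$ is a ratio of positive affine functions and is therefore monotone. So we can move the coordinates to 0 or 1, one at a time, without decreasing $\Phi$. Let $B_\tau$ be the set of owners of the atoms with $x_u=1$. Then
$$f(T_\tau\cup B_\tau)\ge Q+\tau(|B_\tau|-2k). \tag{4}$$

*Combining.* If $|B_1|\le4k$, return $T_1\cup B_1$. Otherwise let $\tau$ be the largest price with $|B_\tau|>4k$. Start from $A=T_\tau\cup T_{2\tau}\cup B_{2\tau}$, or from $A=T_\tau$ if $\tau$ is the last price. In both cases $f(A)\ge Q-4k\tau$.

While $f(A)<Q$, inequality (4) gives $f(B_\tau|A)\ge\tau|B_\tau|/2$, so some element of $B_\tau$ gains at least $\tau/2$. Adding at most $8k$ such elements reaches $Q$. ∎

**Proof of Lemma 4.5.** We have $M+Y\preceq\theta^{-1}(M+\theta Y)$. Using this and (1),
$$\begin{aligned}
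\phi_{M+Y}(X)&\ge\phi_{M+\theta Y}(\theta X)\ \ge\ \theta\,\phi_{M+\theta Y}(X)\\
&=\theta\,[\phi_M(X+\theta Y)-\phi_M(\theta Y)]\\
&\ge\theta\,[\phi_M(X)-\theta\operatorname{tr}M^{-1}Y].\qquad∎
\end{aligned}$$

**Proof of Lemma 4.6.** Let $C$ be the set at the start of the sweep at $t_i$, and let $R_i$ be what that sweep has added. Suppose $R_i\ne\emptyset$. All gains over $C$ are below $t_{i+1}\le1$, so $t_i<1$ and $t_i=\tau\rho_i$.

Put $M=M_C$, $X=P_{R_i\setminus O}$ and $Y=P_{O\setminus C}$. Submodularity and (1) give
$$\phi_M(X)\ge\tau\rho_i|R_i\setminus O|,\qquad \operatorname{tr}M^{-1}Y\le2kt_{i+1}\le2k\tau\rho_{i+1}.$$
Apply Lemma 4.5 with $\theta=1/\rho_i$. Since $\rho_{i+1}/\rho_i^2=2^{1-i}\beta$,
$$f(R_i|C\cup O)=\phi_{M+Y}(X)\ge\tau|R_i\setminus O|-2^{2-i}\beta k\tau .$$
Summed over $i$, the left sides telescope to $f(A_0\cup S\cup O)-f(A_0\cup O)$. The right sides total at least $\tau(|S|-k)-8\beta k\tau$. ∎

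We now complete the proof of the theorem. Step 2 adds at most $2k$ elements. If it does not return, all gains over $A_0$ are below 1.

*Step 4.* The run at price $2\tau$ did not overflow, or else $2\tau=1$. Either way, all gains over $A_0\cup S_{2\tau}$ are below $2\tau$. By (2) and Lemma 4.6,
$$f(A_0\cup S_\tau\cup S_{2\tau})\ge f(A_0\cup S_\tau\cup O)-2k\tau\ge Q .$$

*Step 5.* Let $T$ be the added set. Lemma 4.2 finds it: the list holds the best $2k$ elements seen so far, with ties broken by identifier, and the survivors are the other elements outside $C$ that would enter the list.

If $|T|<2k$, the output is $V$. Otherwise let $t$ be the least score in $T$, and put $O'=O\setminus C$. All scores are at most $2\tau_*\le1/(2k)$, so $M_C\preceq M_{C\cup T}\preceq2M_C$. By concavity of $\ln\det$,
$$f(C\cup O)-f(C\cup T)\le\operatorname{tr}M_{C\cup T}^{-1}(P_{O'\setminus T}-P_{T\setminus O'})\le t|O'\setminus T|-\tfrac t2|T\setminus O'|\le0 .$$

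The output is therefore feasible. It has $O(q\beta k)$ elements and is found in $O(q+J)$ rounds, where $J=O(\log(2+\log_\beta k))$.

*Unknown $k$.* The analysis used only $|O|\le k$. Try powers of two as guesses, rejecting a guess if it violates one of the size bounds above or ends infeasible. Process the guesses in increasing groups of $\lceil\delta\log_2(2nr)\rceil$, running each group in parallel. Stop once some guess has succeeded and all smaller guesses have ended, and output the solution of the smallest successful guess.

The guess in $[k,2k)$ succeeds. So there are $O(1)$ groups, and no guess exceeds $O(k(nr)^\delta)$. Replacing $\delta$ by $\delta/2$ gives the stated communication. ∎

## Proof of Theorem 4.7

**Upper bound.** Suppose greedy has reached a set $C$ over which all gains are at most $\tau$. Let $S$ be its next $k$ elements, with gains $\Delta_1\ge\dots\ge\Delta_k$.

For $e\notin C$, choose vectors $x_e$ with Gram matrix $I+(u_e^\top M_C^{-1}u_{e'})$, where $u_e$ is the atom of $e$. Their squared volumes are $e^{f(\cdot|C)}$, and greedy is Gram–Schmidt with pivoting. Group the $k$ steps by $\lfloor\Delta_i\rfloor$, obtaining $g\le\min\{k,1+\tau\}$ groups. Scale the Gram–Schmidt directions of each group by $e^{-\Delta/2}$, where $\Delta$ is the group's first gain. Treat all remaining directions as part of the last group.

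By the greedy rule, each scaled $x_e$ has squared length at most 1 within each group, and so at most $g$ in total. The scaling divides squared $k$-dimensional volumes by at most $\exp\sum_i(\Delta_i+1)$. Pad $O\setminus C$ to $k$ elements and apply Hadamard's inequality:
$$f(O|C)\le f(S|C)+k(1+\ln g).$$
After $k$ further steps, greedy has therefore finished or all gains are at most $1+\ln g$.

Repeating this $O(\log^*k)$ times makes all gains at most 3. By (2), another $3k$ steps finish or make them less than 1. The next $18k$ steps are a valid partial execution of the sweeps in Lemma 4.6, with $\beta=2$ and $\tau$ equal to the last gain. That lemma and (2) show that the quota is then met.

**Lower bound.** The gain of a vector $u$ is $\ln(1+u^\top M^{-1}u)$, and we call $u^\top M^{-1}u$ its leverage. We construct instances $\mathcal I_j$ in dimension $d_j$, consisting of a basis $O_j$ and a set $T_j$ of $jd_j$ further vectors, such that:

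- all squared lengths are at most $R_j$, a power of two;
- greedy first takes all of $T_j$, each with leverage above 1;
- $P_{O_j}=M_{T_j}$, so each vector of $O_j$ has leverage 1 at that point.

Start with $d_0=R_0=1$, $O_0=\{1\}$ and $T_0=\emptyset$.

Given $\mathcal I_{j-1}$, let $g=4R_{j-1}$, $\sigma_a=g2^{g-a}$ for $1\le a\le g$, and $\Sigma=\operatorname{diag}(1+\sigma_a)$. Let $h_1,\dots,h_g$ be the columns of a normalized Hadamard matrix. In $\mathbb R^g\otimes\mathbb R^{d_{j-1}}$, take all *new* vectors $\sqrt{\sigma_a}\,\mathbf e_a\otimes\mathbf e_i$. Take also all *old* vectors $\Sigma^{1/2}h_b\otimes w$ with $w\in\mathcal I_{j-1}$. Those with $w\in O_{j-1}$ form $O_j$, and the remaining vectors, new and old, form $T_j$.

Once the new vectors with first index below $a$ are chosen, every old vector has leverage at most
$$\frac{R_{j-1}}g\Big(g+\sum_{a'\ge a}\sigma_{a'}\Big)\le\frac34\sigma_a .$$
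So greedy takes all new vectors first. The current matrix is then $\Sigma\otimes I$, and normalizing it to the identity leaves $g$ orthogonal copies of $\mathcal I_{j-1}$. A copy whose set $T_{j-1}$ is unfinished offers leverage above 1, while a finished copy offers only 1. The three properties follow with $R_j=\sigma_1$ and $d_j=gd_{j-1}\le R_j$.

Set $Q=f(O_j)>f(T_j)$. Greedy uses more than $jd_j$ elements, the optimum is at most $d_j$, and $d_j$ is bounded by a tower of height $O(j)$. ∎

## Proof of Theorem 5.1

### A communication lemma

Let $X_0,\dots,X_L$ be random variables such that each $X_j$ is independent of $(X_0,\dots,X_{j-2})$. Machine 0 holds $X_0$. For $j\ge1$, draw a *null list* of $N$ independent samples from the law of $X_j$, and an independent uniform position $I_j$. Machine $j$ holds this list with position $I_j$ overwritten by $X_j$.

The machines write on a blackboard for $L$ rounds, each time in the order $L,\dots,0$. This model simulates both coordinator protocols and streaming algorithms.

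**Lemma A.1.** *If a protocol writes at most $b$ bits and its transcript determines a set of at most $s$ positions, then this set contains $I_L$ with probability at most $s/N+L\sqrt{b/N}$.*

**Proof.** We may assume the protocol is deterministic. Let $\Theta$ consist of all $X_j$ and $I_j$. In *world $j$*, for $-1\le j\le L$, machines $0,\dots,j$ get their real inputs and the others get their null lists. The null input of machine 0 is an independent copy of $X_0$.

Let $\Pi_t$ be the transcript through machine $t$'s message in round $t$, with $\Pi_0$ empty. Let $\eta_t$ be the total variation distance between the laws of $(\Theta,\Pi_t)$ in worlds $t$ and $t-1$. Thus $\eta_0=0$.

Given $\Theta$, the inputs are independent. The inputs producing a given prefix $\pi$ form a product set $\prod_j\mathcal E_j(\pi)$. So, given $(\Theta,\Pi_t)$, the inputs of the machines other than $t$ have the same law in worlds $t$ and $t-1$. Appending their messages therefore leaves the distance equal to $\eta_t$. Since machine $t-1$ is silent between $\Pi_{t-1}$ and $\Pi_t$, the laws of $(\Theta,\Pi_t)$ in worlds $t-1$ and $t-2$ are at distance $\eta_{t-1}$.

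Let $Y$ be a null list for machine $t$. At a point with $\Pi_t=\pi$, $I_t=i$ and $X_t=x$, the likelihood ratio of world $t$ to world $t-1$ is
$$\varrho=\frac{\Pr[Y\in\mathcal E_t(\pi)\mid Y_i=x]}{\Pr[Y\in\mathcal E_t(\pi)]}.$$
Writing $\mathbb E_j$ for expectation in world $j$, we get
$$\eta_t=\mathbb E_{t-1}(1-\varrho)_+\le\eta_{t-1}+\mathbb E_{t-2}(1-\varrho)_+ .$$

In world $t-2$, the pair $(X_t,I_t)$ is independent of all inputs, and hence of $\Pi_t$. For fixed $\pi$ and $i$, the mean of $(1-\varrho)_+$ over $x$ is the distance between the law of $Y_i$ and its law given $Y\in\mathcal E_t(\pi)$. Since the entries of $Y$ are independent, the corresponding relative entropies sum over $i$ to at most
$$-\ln\Pr[Y\in\mathcal E_t(\pi)]\le-\ln\Pr\nolimits_{t-2}[\Pi_t=\pi].$$
The mean of the right side is the entropy of $\Pi_t$, which is at most $b$. Pinsker's and Jensen's inequalities give $\mathbb E_{t-2}(1-\varrho)_+\le\sqrt{b/N}$.

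Thus $\eta_L\le L\sqrt{b/N}$. Machine $L$ is silent after $\Pi_L$, so the bound extends to the full transcript. In world $L-1$, that transcript is independent of $I_L$, and the success probability is at most $s/N$. ∎

### The instances

Put $d_L=1$ and $d_{j-1}=\lambda d_j^2$, so that $d_0=D$. Let $w_j=d_j-d_{j+1}$, with $d_{L+1}=0$. Split a Haar-random $D\times D$ orthogonal matrix into column blocks $E_0,\dots,E_L$ of widths $w_0,\dots,w_L$.

Take independent standard Gaussian matrices $\Gamma_j\in\mathbb R^{d_{j-1}\times w_j}$ and $G_{ij}\in\mathbb R^{w_i\times w_j}$. Define
$$X_0=E_0,\qquad X_j=E_j(\Gamma_j^\top\Gamma_j)^{1/2}+\sum_{i\le j-2}E_iG_{ij}\quad(j\ge1).$$

Given $E_0,\dots,E_{j-2}$, the block $E_j$ is a uniform frame in their orthogonal complement, which has dimension $d_{j-1}$. By the polar decomposition, the first term of $X_j$ is a standard Gaussian matrix in that complement. The sum supplies the remaining Gaussian coordinates. Hence $X_j$ is standard Gaussian and independent of $(X_0,\dots,X_{j-2})$.

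Distribute these matrices as in Lemma A.1, with $N=D^{\lceil10/\epsilon\rceil}$. The elements of machine 0 are the columns of $\sqrt D\,X_0$. Each matrix on machine $j\ge1$ yields a *bundle* of at most $D$ elements: its columns are divided by $\sqrt{\lambda D}$, and each is repeated $D/d_j$ times. We have $N\le n\le D^2N$.

Call the bundles at the positions $I_j$ *planted* and the others *decoys*. Let $O^-$ consist of machine 0's elements and the planted bundles of machines $1,\dots,L-1$. Put
$$M=M_{O^-}=I+DE_0E_0^\top+\sum_{j=1}^{L-1}\frac{X_jX_j^\top}{\lambda d_j}.$$

For an $a\times a'$ standard Gaussian matrix with $a\ge a'$, all singular values lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [17]. So for large $C_\epsilon$, the following hold together with probability at least $0.99$:

1. The least singular value of each $\Gamma_j$ is at least $\frac12\sqrt{d_{j-1}}$, and $\|G_{ij}\|\le3\sqrt{d_i}$.
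2. All entries of the listed matrices are at most $\sqrt{8\ln n}$ in absolute value.
3. Every column $g$ of a decoy matrix satisfies $g^\top M^{-1}g\le8\ln n\cdot\operatorname{tr}M^{-1}$.

Items 2 and 3 follow from Gaussian tail bounds and a union bound. For item 3, expand $g$ in an eigenbasis of $M$, which is independent of the decoys. We assume this event from now on.

### The last planted bundle is indispensable

For $z=\sum_iE_iz_i$, let $a_i=\sqrt{d_i}\|z_i\|$. We have $z^\top Mz=\sum_{j=0}^Ly_j^2$, where $y_0=a_0$, $y_L=\|z\|\ge a_L$, and for $1\le j<L$,
$$y_j=\frac{\|X_j^\top z\|}{\sqrt{\lambda d_j}}\ge\frac{a_j}2-\frac3{\sqrt\lambda}\sum_{i\le j-2}a_i\ge\frac{a_j}2-3\sqrt{L/\lambda}\,\|a\| .$$
Hence $\|y\|\ge(\frac12-3L/\sqrt\lambda)\|a\|\ge\|a\|/4$. It follows that
$$M\succeq\frac1{16}\sum_id_iE_iE_i^\top,\qquad \operatorname{tr}M^{-1}\le16(L+1).$$
By (1) and item 3, every decoy element $e$ satisfies
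$$f(e|O^-)\le\frac{128(L+1)\ln n}{\lambda D}. \tag{5}$$

The unit vector $E_L$ is orthogonal to every vector in $O^-$, so $ME_L=E_L$. Therefore
$$X_L^\top M^{-1}X_L\ge(E_L^\top X_L)^2=\|\Gamma_L\|^2\ge\lambda/4 .$$
The last planted bundle adds $X_LX_L^\top/\lambda$ to $M$. It thus gains at least $\ln(5/4)>0.22$ over $O^-$.

Let $Q$ be a multiple of $0.1$ in $[f(O^-)+0.1,\ f(O^-)+0.2]$, and round all coordinates to multiples of $n^{-3}$. The gradient of $f(S)$ in one of its vectors $u$ is $2M_S^{-1}u$, which has norm at most 2. So rounding changes every value by less than $0.01$. These rounded instances form our family.

The set $O^-$ together with the last planted bundle is feasible, so $k\le(L+1)D$. A solution within the stated factor has at most $\lambda D/(1500(L+1)\ln n)\le D^2$ elements. If it avoided the last planted bundle, (5) would bound its unrounded value by $f(O^-)+0.086$, and it would be infeasible. Every such solution therefore contains an element of bundle $I_L$ on machine $L$.

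### Completing the proof

Suppose a protocol or streaming algorithm contradicts the theorem. The quota might reveal information about the input, so we remove it first.

By (1) and item 2, $f(O^-)\le D^2+8D\ln n$. For large $C_\epsilon$, there are thus at most $D^3$ possible quotas. Run the protocol for all of them in parallel, cutting off any run that exceeds its budget. Output the positions of machine $L$ that appear in some returned set of size at most $D^2$.

This gives at most $s=D^5$ positions, and they include $I_L$ with probability at least $0.99\cdot\frac23$. Even when simulating a streaming algorithm, the number of bits written is
$$b\le D^3L(L+1)\,n^{1-\epsilon}\le D^4\cdot D^2N\cdot D^{-10}=N/D^4 .$$
Lemma A.1 bounds the same probability by $D^{-5}+L/D^2<\frac12$, a contradiction. ∎
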